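# HOW MANY LIMITS ARE NEEDED TO OPTIMIZE OVER THE PARETO SET OF A STOCHASTIC MULTI-OBJECTIVE PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an expectation over the Pareto set, in the decision space, of a stochastic problem with $n$ variables and $r$ objectives whose distribution is known only through independent samples. The feasible set is compact, and the integrands are continuous, with an envelope having a moment of some order greater than one.

We determine the least number of successive limits that a sampling method needs, in the worst case, to reach the optimal value for every such distribution. For convex problems it is one if $\min(n,r)=1$ and two if $\min(n,r)=2$. If $\min(n,r)\ge3$, no finite number suffices, because the optimal value need not be a Borel function of the distribution. Both lower bounds hold for two-stage stochastic linear programs with bounded data. Without convexity, no finite number suffices as soon as $r\ge2$.

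In contrast, consider two-stage linear programs over a polytope, with one finite recourse function per objective, whose constraint matrices take finitely many values. For all $n$ and $r$, we prove that the Pareto set is compact and that an explicit estimator converges to it almost surely in the Hausdorff-Pompeiu distance.

**Keywords:** Optimization over a Pareto Set, Multiobjective Stochastic Optimization, Sample Average Approximation, Two-Stage Programming, Solvability Complexity Index

**AMS:** 90C29, 90C15, 90C31, 62G20, 03E15.

## 1. INTRODUCTION

A decision maker can choose among the Pareto solutions of a Multi-Objective Optimization Problem by minimizing an additional scalar criterion over them. This problem goes back to Philip [21] and Benson [3]; see [27] for a survey.

Bonnel and Collonge [6] initiated its study for a Stochastic Multi-Objective Optimization Problem (SMOP), in which all criteria are expectations that must be estimated from a sample. They proved that the Sample Average Approximation (SAA) is consistent for optimization over the weakly Pareto set when the objectives are strictly convex. They also considered criteria that depend on the outcome only.

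This leaves open Philip's original problem, in which a criterion depending on the decision is minimized over the Pareto set itself. Strict convexity makes the Pareto and weakly Pareto sets coincide, but it excludes the linear models used in production planning and portfolio management. Can the problem be solved from samples without it?

Other work on (SMOP) provides one-sided convergence of approximate solutions [10], confidence sets [26], central limit theorems under strict convexity [15], bounds on optimality gaps [20], and consistency of stationary points [18]. Súkeník and Lampert [25] show that empirical Pareto solutions may be far from true ones. To our knowledge, it was not known when such a failure belongs to the SAA and when it belongs to the problem.

We answer this question with all sampling methods allowed. Approximation theorems often use several limits: first the sample size tends to infinity, then a penalty parameter, and so on. Following Hansen's Solvability Complexity Index [13], we count these limits. One limit means that a consistent estimator exists. For a compact feasible set and continuous integrands whose envelope has a moment of order greater than one, the worst-case number of limits is as follows.

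| Class of problems | Limits needed |
|---|---|
| convex, $\min(n,r)=1$ | 1 |
| convex, $\min(n,r)=2$ | 2 |
| convex, $\min(n,r)\ge3$ | no finite number |
| not necessarily convex, $r\ge2$ | no finite number |
| two-stage linear with finitely many constraint matrices, any $n,r$ | 1 |

The second and third lines are attained by two-stage linear programs. Thus random demands and prices do not prevent consistent estimation in such programs, whereas a single random yield coefficient can. In our two-stage programs each objective has its own recourse problem, as the form of (SMOP) requires. We do not treat the set-valued formulation with a shared recourse decision [11, 12], and we claim no rates of convergence.

Several tools are classical. The Baire category obstruction to consistent estimation comes from Le Cam and Schwartz [17] and Dembo and Peres [8]; see also [4]. Coding by trees is standard in descriptive set theory [16]. Our estimator combines relaxed inequalities, as in [26], with augmented Tchebycheff functions [24]. The density of properly Pareto *outcomes* is due to Arrow, Barankin and Blackwell [1] and to Henig [14]; we need the density of properly Pareto *decisions*, which fails in general. Irregular value functions of deterministic bilevel programs are studied in [5].

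Section 2 states the problem, and Section 3 constructs the estimator. Section 4 states the classification and proves its positive part, and Section 5 proves its negative part. Section 6 returns to the two problems of [6]. The example in Section 7 shows that the outcome space convergence stated in [6] fails for the plain SAA, and that our moment assumption cannot be weakened to integrability.

## 2. PROBLEM STATEMENT

A *model* consists of a set $S\subset\mathbb R^n$, a Borel subset $\Xi$ of a Euclidean space, and functions $F^0,\dots,F^r:S\times\Xi\to\mathbb R$. The model is known. The law $P$ on $\Xi$ is unknown, and is observed through an i.i.d. sequence $\xi_1,\xi_2,\dots$. Put
$$f^j(x)=\int F^j(x,\xi)\,dP(\xi),\qquad f=(f^1,\dots,f^r).$$

Inequalities between vectors are componentwise. A point $z$ *dominates* $x$ if $f(z)\le f(x)$ and $f(z)\ne f(x)$. The Pareto set $E$ consists of the undominated points of $S$. The weakly Pareto set $E^w$ consists of the $x\in S$ for which no $z\in S$ satisfies $f(z)<f(x)$. Our problem is to find
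$$v(P)=\inf_{x\in E}f^0(x).$$

The following assumptions hold throughout.

$(H_0)$ $S$ is nonempty and compact.

$(H_1)$ Each $F^j$ is continuous in $x$ and Borel in $\xi$.

$(H_2)$ The envelope $K(\xi)=\max_{0\le j\le r}\max_{x\in S}|F^j(x,\xi)|$ satisfies $\int K^p\,dP<\infty$ for some $p>1$, which need not be known. Such a law is called *admissible*.

The next assumptions are used only where stated. None of them restricts $F^0$.

$(H_3)$ *Convex model.* $S$ is convex and $F^1,\dots,F^r$ are convex in $x$.

$(H_4)$ *Two-stage linear model.* $S$ is a polytope and, for $j=1,\dots,r$,
$$F^j(x,\xi)=\langle c^j(\xi),x\rangle+\min_y\big\{\langle q^j(\xi),y\rangle:\ T^j(\xi)x+W^j(\xi)y\ge h^j(\xi)\big\},$$
the minimum being finite on $S\times\Xi$. This implies $(H_3)$.

$(H_5)$ In $(H_4)$, the matrices $T^j,W^j$ take finitely many values.

**Definition 2.1.** A *statistic* is a real Borel function of finitely many of the $\xi_i$. A model is *solvable with $k$ limits* if there are statistics $V_{m_1,\dots,m_k}$, not depending on $P$, such that for every admissible $P$
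$$v(P)=\lim_{m_1\to\infty}\cdots\lim_{m_k\to\infty}V_{m_1,\dots,m_k},$$
each limit existing in probability.

No computability is required of the statistics. In our positive results, the limits hold almost surely.

## 3. PRELIMINARIES

For nonempty bounded sets, let $\mathbb D(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$ and $\mathbb H(A,B)=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$.

For $J\subset\{1,\dots,r\}$ put $f_J=\sum_{j\in J}f^j$, and write $f_\Sigma$ for the sum of all $r$ objectives. For $\alpha\ge0$ define
$$\phi_\alpha(y)=\max_jy_j+\alpha\sum_jy_j,\qquad g_\alpha(x)=-\min_{z\in S}\phi_\alpha\big(f(z)-f(x)\big).$$
The function $g_\alpha$ is continuous and nonnegative. Let $E_\alpha$ be its zero set, so that $E_0=E^w$. The points of $E^p=\bigcup_{\alpha>0}E_\alpha$ are the *properly Pareto* solutions. Membership in any of these sets depends on $x$ only through $f(x)$.

The next lemma is classical; we include its proof.

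**Lemma 3.1.**

(a) *For $0<\beta<\alpha$ we have $E_\alpha\subset E_\beta\subset E$, and $\operatorname{dist}(f(x),f(E))\le g_\alpha(x)/\alpha$ for all $x\in S$.*

(b) *If $\lambda>0$, every minimizer of $\langle\lambda,f\rangle$ belongs to $E^p$. Every minimizer of $f_\Sigma$ belongs to all the $E_\alpha$.*

(c) *$f(E)\subset f(\overline{E^p})$.*

*Proof.* (a) If $\phi_\alpha(y)\ge0$, then $\phi_0(y)\ge0$. Since $\phi_\beta$ is a convex combination of $\phi_0$ and $\phi_\alpha$, we get $E_\alpha\subset E_\beta$.

If $f(z)\le f(x)$, then $\alpha\|f(z)-f(x)\|_1\le g_\alpha(x)$. Hence $E_\alpha\subset E$ for every $\alpha>0$. The distance bound follows by taking for $z$ a minimizer of $f_\Sigma$ on $\{f\le f(x)\}$, which is Pareto.

(b) Normalize $\sum_j\lambda_j=1$. If the numbers $(1+r\alpha)\lambda_j-\alpha$ are nonnegative, they form a probability vector, and so $\phi_\alpha(y)\ge(1+r\alpha)\langle\lambda,y\rangle$. This holds for small $\alpha>0$, and for every $\alpha$ if $\lambda_j=1/r$.

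(c) Let $x\in E$, and let $x_\alpha$ minimize $\phi_\alpha(f(\cdot)-f(x))$. Since $\phi_\alpha$ is subadditive, every $z\in S$ satisfies
$$\phi_\alpha(f(z)-f(x_\alpha))\ge\phi_\alpha(f(z)-f(x))-\phi_\alpha(f(x_\alpha)-f(x))\ge0.$$
Thus $x_\alpha\in E_\alpha$. Also $\phi_\alpha(f(x_\alpha)-f(x))\le0$. A cluster point $\bar x$ of $x_\alpha$ as $\alpha\downarrow0$ therefore satisfies $f(\bar x)\le f(x)$, whence $f(\bar x)=f(x)$. □

We now construct an observable bound on the sampling error. For $N\ge2$, let $m=\lfloor N/2\rfloor$. Let $U_N$ and $U_N'$ be the averages of $(F^0,\dots,F^r)(\cdot,\xi_i)$ over the odd and the even indices $i\le2m$, respectively. Write $\|\cdot\|_\infty$ for the maximum over $S$ and over all components, and set
$$(\hat f^0_N,\hat f_N)=\tfrac12(U_N+U_N'),\qquad \varepsilon_N=\|U_N-U_N'\|_\infty+\frac1{\log N}.$$

**Lemma 3.2.** *Almost surely, $\varepsilon_N\to0$, and $\|(\hat f^0_N,\hat f_N)-(f^0,f)\|_\infty\le\varepsilon_N$ for all large $N$.*

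*Proof.* The first assertion follows from the uniform law of large numbers [23, Theorem 7.48]. Put
$$Z_m=\|(\hat f^0_N,\hat f_N)-(f^0,f)\|_\infty-\|U_N-U_N'\|_\infty.$$
Define $\tilde Z_m$ in the same way from the truncated integrands $F^j\mathbf 1_{\{K\le b\}}$ and their expectations, where $b=m^{1/4}$. Since $K\mathbf 1_{\{K>b\}}\le b^{1-p}K^p$, almost surely
$$|Z_m-\tilde Z_m|\le b^{1-p}\Big(\mathbb EK^p+\frac3{2m}\sum_{i\le2m}K(\xi_i)^p\Big)=O\big(m^{-(p-1)/4}\big).$$

The expected error of the full average is at most that of a half average. By Jensen's inequality, the latter is at most the expected distance between the two independent half averages. Hence $\mathbb E\tilde Z_m\le0$.

Changing one of the $2m$ observations changes $\tilde Z_m$ by at most $3b/m$. The bounded differences inequality [19] gives
$$\mathbb P(\tilde Z_m>m^{-1/8})\le\exp(-m^{1/4}/9).$$
By the Borel-Cantelli lemma, almost surely $Z_m\le1/\log N$ for all large $N$. □

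Let $\hat g_{\alpha,N}$ be defined like $g_\alpha$, with $\hat f_N$ in place of $f$. Put $\delta_N=2(1+r)\varepsilon_N$ and $\alpha_N=\min\{1,\sqrt{\delta_N}\}$. Our estimators are
$$\hat E_N=\{x\in S:\hat g_{\alpha_N,N}(x)\le\delta_N\},\qquad \hat v_N=\min_{x\in\hat E_N}\hat f^0_N(x).\tag{1}$$
The set $\hat E_N$ is compact, and it is nonempty by Lemma 3.1(b). Minima of this kind are statistics, since $(u,w)\mapsto\min\{u(x):w(x)\le0\}$ is lower semicontinuous on $C(S)^2$. By Lemma 3.2, almost surely for all large $N$,
$$|\hat g_{\alpha,N}(x)-g_\alpha(x)|\le\delta_N\qquad(x\in S,\ 0\le\alpha\le1).\tag{2}$$

**Remark 3.1.** We use two consequences of compactness.

(i) Let $w\ge0$ be continuous, with nonempty zero set, and suppose that $|\hat w_N-w|\le\delta_N$ on $S$ for large $N$. Then $\{\hat w_N\le\delta_N\}$ lies between $\{w=0\}$ and $\{w\le2\delta_N\}$, so it converges to $\{w=0\}$ in the distance $\mathbb H$.

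(ii) Suppose that compact sets $Z_N$ converge to $Z$ in the distance $\mathbb H$, and that continuous functions $u_N$ converge uniformly to $u$. Then $\min_{Z_N}u_N\to\inf_Zu$, and cluster points of the minimizers minimize $u$ on $\overline Z$.

**Proposition 3.1.** *Almost surely,*
$$\mathbb D(\overline{E^p},\hat E_N)\to0\qquad\text{and}\qquad\mathbb D(f(\hat E_N),f(E))\to0.$$
*If $E=\overline{E^p}$, then almost surely $\mathbb H(\hat E_N,E)\to0$ and $\hat v_N\to v(P)$, and every cluster point of minimizers in (1) minimizes $f^0$ over $E$.*

*Proof.* By (2) and Lemma 3.1(a), every finite subset of $E^p$ is contained in $\hat E_N$ for large $N$. Since $E^p$ is totally bounded, the first limit follows.

For large $N$ and $x\in\hat E_N$, we have $g_{\alpha_N}(x)\le2\delta_N$. Thus $\operatorname{dist}(f(x),f(E))\le2\sqrt{\delta_N}$, which gives the second limit.

If $E=\overline{E^p}$, then $f(E)$ is compact. Every cluster point $x$ of a sequence $x_N\in\hat E_N$ then satisfies $f(x)\in f(E)$, that is, $x\in E$. Hence $\mathbb D(\hat E_N,E)\to0$, and Remark 3.1(ii) concludes the proof. □

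## 4. RESULTS IN THE DECISION SPACE $\mathbb R^n$: CONVERGENCE

Here are the main results.

**Theorem 4.1.** *Consider models with $n$ variables and $r$ objectives, under $(H_0,H_1,H_2)$.*

(a) *If $\min(n,r)=1$, every convex model is solvable with one limit.*

(b) *If $\min(n,r)=2$, every convex model is solvable with two limits, and some two-stage linear model is not solvable with one.*

(c) *If $\min(n,r)\ge3$, some two-stage linear model is not solvable with any finite number of limits.*

(d) *Without convexity, every model with $r=1$ is solvable with one limit. For every $n\ge1$ and $r\ge2$, some model is not solvable with any finite number of limits.*

*The two-stage models in (b) and (c) have bounded data, deterministic $c^j,q^j,W^j$, and a deterministic linear criterion $F^0$.*

**Theorem 4.2.** *Under $(H_0,H_1,H_2,H_4,H_5)$, for all $n$ and $r$, the Pareto set is compact and $E=\overline{E^p}$. Almost surely, the estimators (1) satisfy*
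$$\mathbb H(\hat E_N,E)\to0,\qquad\hat v_N\to v(P),$$
*and every cluster point of minimizers in (1) is a true optimal solution.*

The proof of Theorem 4.2 rests on the following property, which transports an improving direction to nearby points. It is related to the lower semicontinuity of level set mappings studied in [2].

$(T)$ If $x,x'\in S$ satisfy $f(x')\le f(x)$, and if $d=x'-x$ and $0<t<1$, then every $z\in S$ close enough to $x$ satisfies $z+td\in S$ and $f(z+td)\le f(z)$.

**Lemma 4.1.** *Property $(T)$ implies $E=\overline{E^p}$.*

*Proof.* Let $x_k\in E^p$ converge to $x$, and let $f(x')\le f(x)$. Fix $t\in(0,1)$. For large $k$, property $(T)$ gives $f(x_k+td)\le f(x_k)$. Since $x_k$ is Pareto, equality holds, and so $x_k+td\in E^p$. Letting $k\to\infty$ and then $t\uparrow1$, we obtain
$$f(x')=f(x)\qquad\text{and}\qquad x'\in\overline{E^p}.$$
The first conclusion shows that $\overline{E^p}\subset E$. The second, together with Lemma 3.1(c), shows that $E\subset\overline{E^p}$. □

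An expected recourse function need not be polyhedral. To handle it, we use the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [7], in the form of [22, Theorem 10.5]:

*For each matrix $M$ there is a constant $\kappa_M$ with the following property. If the programs $\min\{\langle\gamma,w\rangle:Mw\ge b\}$ and $\min\{\langle\gamma,w\rangle:Mw\ge b'\}$ have finite values, then every optimal solution of the first is within $\kappa_M\|b-b'\|$ of an optimal solution of the second.*

The constant does not depend on $\gamma$, $b$ or $b'$.

**Lemma 4.2.** *Fix a polytope $S$, matrices $T,W$, points $x,x'\in S$ and $t\in(0,1)$, and let $d=x'-x$. There is $\rho>0$ such that the following holds for all $c,q,h$. If*
$$G(z)=\langle c,z\rangle+\min_y\{\langle q,y\rangle:Tz+Wy\ge h\}$$
*is finite on $S$ and affine on $[x,x']$, then every $z\in S$ with $\|z-x\|\le\rho$ satisfies $z+td\in S$ and*
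$$G(z+td)-G(z)\le t\,\big(G(x')-G(x)\big).$$

*Proof.* Let $s=G(x')-G(x)$. For $z\in S$, consider the linear program in $(\tau,y)$
$$\min\big\{\tau(\langle c,d\rangle-s)+\langle q,y\rangle:\ \tau Td+Wy\ge h-Tz,\ \ z+\tau d\in S,\ \ 0\le\tau\le1\big\}.$$
After minimization in $y$, its objective is $G(z+\tau d)-s\tau-\langle c,z\rangle$. The choice $\tau=0$ is feasible, and the value is finite.

The constraint matrix depends only on $S,T,W,d$. The right-hand sides for $z$ and for $x$ differ by a linear function of $z-x$ that does not depend on $c,q,h$.

For $z=x$, every $\tau\in[0,1]$ is optimal, and in particular $\tau=1$. By the sensitivity theorem, the program for $z$ has an optimal solution with $\tau\ge1-\kappa\|z-x\|$, where $\kappa>0$ depends only on $S,T,W,d$.

Take $\rho=(1-t)/\kappa$, so that $\tau\ge t$. Comparison with $\tau=0$ gives $G(z+\tau d)-s\tau\le G(z)$. By convexity, $z+td\in S$ and the same inequality holds with $t$ in place of $\tau$. □

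*Proof of Theorem 4.2.* By Lemma 4.1 and Proposition 3.1, it suffices to verify $(T)$. Let $x,x',d,t$ be as in $(T)$.

We first check feasibility. Consider a constraint $\langle a,\cdot\rangle\ge b$ of $S$. If $\langle a,d\rangle\ge0$, it holds at $z+td$ whenever it holds at $z$. Otherwise it is strict at $x+td$, and so holds nearby.

Now fix $j$. If $f^j(x+td)<f^j(x)$, the required inequality follows from continuity. Otherwise, convexity and $f^j(x')\le f^j(x)$ force
$$f^j(x+td)=f^j(x)=f^j(x').\tag{3}$$
The nonnegative random variable
$$(1-t)F^j(x,\xi)+tF^j(x',\xi)-F^j(x+td,\xi)$$
then has mean zero. Hence the convex function $F^j(\cdot,\xi)$ is almost surely affine on $[x,x']$.

By $(H_5)$, Lemma 4.2 applies with one radius $\rho$ for almost all $\xi$. Taking expectations, we obtain
$$f^j(z+td)-f^j(z)\le t\big(f^j(x')-f^j(x)\big)=0$$
for all $z\in S$ with $\|z-x\|\le\rho$. □

*Proof of Theorem 4.1 for one limit.* If $r=1$, then $E=E^p=\operatorname{argmin}f^1$ is closed, and Proposition 3.1 applies without convexity.

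If $n=1$ and the model is convex, we verify $(T)$ as above; we may assume $d\ne0$. In case (3), the function $f^j$ is constant on the interval $[x,x']$, which therefore consists of minimizers of $f^j$. This interval contains $z+td$ for $z$ near $x$, so $f^j(z+td)\le f^j(z)$. □

For $J\subset\{1,\dots,r\}$ define
$$M_J=\operatorname*{argmin}_Sf_J,\qquad L_J=\operatorname*{argmin}_{M_J}f_\Sigma,$$
with $M_\emptyset=S$. We have $L_J\subset E$, because a point dominating $x\in L_J$ would belong to $M_J$ and have a smaller value of $f_\Sigma$. In the plane, or with two objectives, these finitely many sets contain all the Pareto solutions missed by $\overline{E^p}$.

**Lemma 4.3.** *Under $(H_3)$, if $\min(n,r)=2$, then $E\subset\overline{E^p}\cup\bigcup_JL_J$.*

*Proof.* Let $x\in E$ and $y=f(x)$.

Suppose that $r=2$. By the scalarization theorem for convex problems [9], $x$ minimizes $\langle\lambda,f\rangle$ for some nonzero $\lambda\ge0$. If $\lambda>0$, then $x\in E^p$. If, say, $\lambda_2=0$, then $x\in M_{\{1\}}$. Being Pareto, $x$ minimizes $f^2$ on this set, so $x\in L_{\{1\}}$.

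Suppose now that $n=2$. The set $f^{-1}(y)=\{f\le y\}$ is convex. If it equals $\{x\}$, then $x\in\overline{E^p}$ by Lemma 3.1(c). Otherwise it contains a segment $[a,b]$ with $a\ne b$. Let $e$ be the midpoint of this segment and $\ell$ its line.

By convexity, $f^j\ge y_j$ on $\ell\cap S$. Thus each convex set $D_j=\{z\in S:f^j(z)<y_j\}$ is empty or lies strictly on one side of $\ell$.

*Case 1: two nonempty sets $D_i,D_k$ lie on opposite sides.* Then $e$ is interior to $S$, so each $f^j$ has a subgradient at $e$. It is orthogonal to $\ell$, and we write it as $\beta_j\nu$ for a fixed unit normal $\nu$.

On $D_j$ we have $\beta_j\langle\nu,z-e\rangle<0$. Hence $\beta_i$ and $\beta_k$ are nonzero and have opposite signs. We can therefore choose $\lambda>0$ with $\sum_j\lambda_j\beta_j=0$. Then $e$, and hence $x$, minimizes $\langle\lambda,f\rangle$, so $x\in E^p$.

*Case 2: all nonempty $D_j$ lie in one open half-plane $H$ bounded by $\ell$.* Let $J=\{j:D_j=\emptyset\}$. Then $M_J=\{z:f^j(z)=y_j\text{ for }j\in J\}$, and this set contains $x$ and $e$.

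Suppose that some $z\in M_J$ satisfies $f_\Sigma(z)<f_\Sigma(x)$. Then $z\in D_j$ for some $j\notin J$, so $z\in H$.

For each $j\notin J$, choose $z_j\in D_j$. The triangle with vertices $a,b,z_j$, with its base $[a,b]$ removed, lies in $D_j$. It contains $e+\epsilon(z-e)$ for all small $\epsilon>0$. For small $\epsilon$, this point thus belongs to $M_J$ and to every nonempty $D_j$, so it dominates $x$. This contradiction proves that $x\in L_J$. □

*Proof of Theorem 4.1 for two limits.* For $k\ge1$ let
$$v_k=\min\Big\{\min_{E_{1/k}}f^0,\ \ \min_J\Big[\min_{M_J}(f^0+kf_\Sigma)-k\min_{M_J}f_\Sigma\Big]\Big\}.$$
As $k\to\infty$, the first term decreases to $\inf_{E^p}f^0$. By compactness, the bracket increases to $\min_{L_J}f^0$. Since $E^p$ and the $L_J$ are contained in $E$, Lemma 4.3 gives $v_k\to v(P)$.

Define $V_{k,N}$ by the same formula, with the sample averages in place of the expectations, and with $E_{1/k}$ and $M_J$ replaced by
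$$\{\hat g_{1/k,N}\le\delta_N\}\qquad\text{and}\qquad\{\hat f_{J,N}-\min_S\hat f_{J,N}\le\delta_N\}.$$
By Lemma 3.2, (2) and Remark 3.1, $V_{k,N}\to v_k$ almost surely as $N\to\infty$. □

## 5. RESULTS IN THE DECISION SPACE $\mathbb R^n$: IMPOSSIBILITY

Adding zero objectives, or variables in $[0,1]$ on which nothing depends, does not change $v(P)$. It therefore suffices to prove the negative assertions of Theorem 4.1 for the smallest values of $n$ and $r$. In all the models below, the integrands are bounded, and $F^0$ is deterministic with values in $[-1,0]$.

Let $\mathcal I$ be a countably infinite set. Choose laws $\mu_*$ and $\mu_i$ $(i\in\mathcal I)$ on $\Xi$, and weights $\pi_i>0$ with sum $1/2$. For $A\subset\mathcal I$ put
$$P_A=\sum_{i\in A}\pi_i\mu_i+\Big(1-\sum_{i\in A}\pi_i\Big)\mu_*.$$
We identify the subsets of $\mathcal I$ with the points of the compact space $\{0,1\}^{\mathcal I}$.

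**Lemma 5.1.** *If the identity in Definition 2.1 holds for all the laws $P_A$, then $A\mapsto v(P_A)$ is Borel. If $k=1$, this function has a point of continuity.*

*Proof.* Truncating the statistics to $[-1,0]$ preserves the identity. The expectation of a bounded statistic of $N$ observations is continuous in $A$, because the total variation distance between $P_A^{\otimes N}$ and $P_B^{\otimes N}$ is at most $N\sum_{i\in A\triangle B}\pi_i$.

By bounded convergence, expectations commute with each of the $k$ limits. Thus $v(P_A)$ is a $k$-fold iterated pointwise limit of continuous functions. It is therefore Borel. For $k=1$, it has a point of continuity by Baire's theorem [16, Theorem 24.14]. □

**Proposition 5.1.** *The two-stage linear model with $S=\{x\in\mathbb R^2_+:x_1+x_2\le1\}$, $\Xi=[1,2]$ and*
$$F^0=-x_2,\qquad F^1=x_1+x_2,\qquad F^2=(1-\xi x_1-x_2)_+$$
*is not solvable with one limit.*

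Here a unit demand is served by two processes, the first of which has a random yield. The objectives are the cost and the expected shortage.

*Proof.* Let $a$ be the least point of the support of $P$.

If $a=1$, then $f^2(x)=0$ only when $x_1+x_2=1$. Hence $(0,1)$ is Pareto, and $v(P)=-1$.

If $a>1$, every point with $x_2>0$ is dominated by $(x_1+x_2/a,0)$, so $v(P)=0$.

Take a sequence $\theta_i\in(1,2]$ converging to $1$. Let $\mu_i$ be the point mass at $\theta_i$, and let $\mu_*=\mu_1$. Then $v(P_A)=0$ for finite $A$, and $v(P_A)=-1$ for infinite $A$. Both families of sets are dense, so $A\mapsto v(P_A)$ is nowhere continuous. Lemma 5.1 concludes the proof. □

Since $F^0$ is known, this also excludes consistent estimation of an optimal solution, or of $E$ in the distance $\mathbb H$.

The same example shows that the finiteness assumption in Theorem 4.2 is exact for simple recourse.

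**Corollary 5.1.** *Let $\mathcal A\subset\mathbb R^n$. Consider all models over polytopes whose objectives are linear functions plus finite sums of terms $q(\xi)\big(h(\xi)-\langle a(\xi),x\rangle\big)_+$, with $q(\xi)\ge0$ and $a(\xi)\in\mathcal A$. They are all solvable with one limit if and only if $\mathcal A$ is contained in finitely many lines through the origin.*

*Proof.* For sufficiency, normalize the nonzero rows $a(\xi)$ to unit length, rescale $q$ and $h$, and apply Theorem 4.2.

Otherwise, by compactness of the sphere, we can find a unit vector $e$ and points $a_i=\beta_i(e+w_i)\in\mathcal A$ with $\beta_i>0$, $w_i\perp e$ and $0\ne w_i\to0$. Passing to a subsequence, we may assume that $w_i/\|w_i\|\to w$ and that $\theta_i=1+\langle w_i,w\rangle\in(1,2]$.

Embed the triangle of Proposition 5.1 in $\mathbb R^n$ by $x=x_1(e+w)+x_2e$. Then
$$\beta_i^{-1}\big(\beta_i-\langle a_i,x\rangle\big)_+=(1-\theta_ix_1-x_2)_+,$$
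and the proof of that proposition applies. □

With a third variable and a third objective, the Pareto set can detect an infinite branch in a tree.

**Theorem 5.1.** *Let $x=(s,z,u)\in S=[-1,1]\times[0,3]\times[0,1]$ and $\xi=(\sigma,\tau,\eta)\in[-1,1]\times(0,1]^2$. Put*
$$F^0=-u,\qquad F^1=s,\qquad F^2=-z,\qquad F^3=-2s+\max\big\{|s-\sigma|,\ \tau\big(z-\eta(1-u)\big)\big\}.$$
*For this two-stage linear model, $v(P)$ is not a Borel function of $P$, even on the laws carried by a fixed countable set with the total variation distance. The model is not solvable with any finite number of limits.*

*Proof.* The maximum is the value of a linear program with one recourse variable, so $(H_4)$ holds.

*Step 1: the scenarios.* To each finite sequence $\nu$ of positive integers, of length $|\nu|$, we attach a scenario $\xi_\nu=(\sigma_\nu,\tau_\nu,\eta_\nu)$, with $\eta_\nu=2^{-|\nu|}$, and the interval
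$$I_\nu=[\sigma_\nu-3\tau_\nu,\ \sigma_\nu+3\tau_\nu].$$
Start with $\xi_\emptyset=(0,1,1)$. Given $\xi_\nu$, choose the intervals $I_{\nu i}$, $i\ge1$, nondegenerate and pairwise disjoint, with
$$I_{\nu i}\subset[\sigma_\nu-\eta_\nu\tau_\nu,\ \sigma_\nu+\eta_\nu\tau_\nu].\tag{4}$$
Intervals are nested along extensions of a sequence, and incomparable sequences have disjoint intervals.

A *tree* $\mathcal T$ is a nonempty set of finite sequences closed under taking initial segments. Let $\mathcal I$ be the set of nonempty sequences, let $\mu_\nu$ be the point mass at $\xi_\nu$, and let $\mu_*$ be the point mass at $\xi_\emptyset$. The law $P_{\mathcal T}:=P_{\mathcal T\setminus\{\emptyset\}}$ gives a mass $p_\nu>0$ to $\xi_\nu$ for each $\nu\in\mathcal T$, and has no other mass. Under this law, $f^3=\varphi+\psi$, where
$$\varphi(s)=-2s+\mathbb E|s-\sigma|,\qquad\psi(s,z,u)=\sum_{\nu\in\mathcal T}p_\nu\tau_\nu\big(z-\ell_\nu(s,u)\big)_+,$$
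$$\ell_\nu(s,u)=\eta_\nu(1-u)+\frac{|s-\sigma_\nu|}{\tau_\nu}\ \ge0.$$
The function $\varphi$ is strictly decreasing, and each $\ell_\nu$ is strictly decreasing in $u$.

*Step 2: if $\mathcal T$ has an infinite branch, then $v(P_{\mathcal T})=-1$.* Let $\nu_k$ be the node of length $k$ on the branch, and take $s^*\in\bigcap_kI_{\nu_k}$. By (4), $s^*\in[-1,1]$ and
$$\ell_{\nu_k}(s^*,u)\le2^{1-k}\qquad\text{for all }u\in[0,1].$$

Let $x^*=(s^*,0,1)$, so that $\psi(x^*)=0$. Suppose that $x=(s,z,u)$ satisfies $f(x)\le f(x^*)$. Then $s\le s^*$ and $\varphi(s)+\psi(x)\le\varphi(s^*)$. This forces $s=s^*$ and $\psi(x)=0$.

Consequently $z\le2^{1-k}$ for every $k$, so $z=0$ and $f(x)=f(x^*)$. Thus $x^*$ is Pareto.

*Step 3: if $\mathcal T$ has no infinite branch, then $v(P_{\mathcal T})=0$.* We show that every $x=(s,z,u)$ with $u>0$ is dominated.

If $\psi(x)>0$, then $\psi(s,z,0)<\psi(x)$, so $(s,z,0)$ dominates $x$.

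If $\psi(x)=0$, then $z\le\ell_\nu(s,u)<\ell_\nu(s,0)$ for all $\nu\in\mathcal T$. Taking $\nu=\emptyset$ gives $z\le2$. The nodes $\nu\in\mathcal T$ with $s\in I_\nu$ form a chain, which is finite because there is no infinite branch. All other nodes satisfy $\ell_\nu(s,0)>3$. Hence there is $z'\in(z,3]$ with $z'\le\ell_\nu(s,0)$ for every $\nu\in\mathcal T$. Then $\psi(s,z',0)=0$, and $(s,z',0)$ dominates $x$.

*Step 4.* The trees form a closed subset of the space of sets of finite sequences. Those having an infinite branch form a complete analytic set, which is not Borel [16, Theorem 27.1]. The map $\mathcal T\mapsto P_{\mathcal T}$ is continuous in total variation. Steps 2 and 3 thus show that $v$ is not Borel, and Lemma 5.1 gives the last assertion. □

**Proposition 5.2.** *Some nonconvex model with $n=1$ and $r=2$ is not solvable with any finite number of limits.*

*Proof.* Let $C$ be the Cantor set, $\chi$ the Cantor function, and $R\subset C$ the set of right endpoints of the removed intervals. Take $S=C\cup(C+2)$ and $\xi=(\sigma,\tau)\in[0,1]^2$. For $s\in C$, define $(F^0,F^1,F^2)$ to be
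$$\big(0,\ s,\ -\chi(s)\big)\ \text{ at }s,\qquad\big(-1,\ s,\ -\chi(s)+(\tau-|s-\sigma|)_+\big)\ \text{ at }s+2.$$
Among the outcomes $(s,-\chi(s))$, the dominated ones are exactly those with $s\in R$.

Let $\mathcal I$ consist of the rational pairs $(\sigma,\tau)\in[0,1]\times(0,1]$, with the corresponding point masses. Let $\mu_*$ be the point mass at $(0,0)$. For compact $Y\subset C$, let $A(Y)$ be the set of pairs whose interval $(\sigma-\tau,\sigma+\tau)$ misses $Y$. The map $Y\mapsto A(Y)$ is Borel on the space of compact subsets of $C$.

Under $P_{A(Y)}$, the expectation of $(\tau-|s-\sigma|)_+$ vanishes exactly for $s\in Y$. Hence $s+2$ is Pareto if and only if $s\in Y\setminus R$. It follows that $v(P_{A(Y)})=0$ if and only if $Y\subset R$.

By a theorem of Hurewicz [16, Sections 27.B and 33.B], the compact subsets of a countable dense subset of $C$ do not form a Borel family. Lemma 5.1 concludes the proof. □

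Propositions 5.1 and 5.2 and Theorem 5.1 complete the proof of Theorem 4.1.

One might hope to obtain a consistent estimator by disregarding the improperly Pareto solutions. With three objectives, even this fails. Put $v^p(P)=\inf_{E^p}f^0\ge v(P)$.

**Proposition 5.3.** *There is a two-stage linear model with $n=r=3$ and bounded data for which no sequence of statistics satisfies $\operatorname{dist}(V_N,[v(P),v^p(P)])\to0$ in probability for every $P$.*

*Proof.* Take $S=\{(t,w,u):0\le t\le1,\ 0\le u\le w\le1\}$, $\xi=(\eta,\zeta)\in[0,1]^2$, and
$$F^0=-u,\qquad F^1=-t,\qquad F^2=w,\qquad F^3=(t-\eta w)_++\big(t-\zeta(2-u)\big)_+.$$
Under $\mu_i$, let $\eta$ be uniform on $[0,1]$ and let $\zeta=1/i$. Put $\mu_*=\mu_1$.

If $A$ is finite, the least value $a$ of $\zeta$ under $P_A$ is positive. We have
$$f^3(t,w,u)\ge\mathbb E\big[(t-\eta w)\mathbf 1_{\{\eta\le a\}}\big]=at-\tfrac12a^2w,$$
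with equality at $(a,1,1)$. This point therefore minimizes $af^1+\frac12a^2f^2+f^3$. By Lemma 3.1(b), $v=v^p=-1$.

If $A$ is infinite, let $u>0$. When $t>0$, the event $0<\zeta<t/2$ has positive probability, so $(t,w,0)$ dominates $(t,w,u)$. When $t=0$, the origin dominates it, since $w>0$. Thus $v=v^p=0$.

On the laws $P_A$, such statistics would therefore converge to a nowhere continuous function of $A$, contradicting Lemma 5.1. □

## 6. RESULTS IN THE OUTCOME SPACE $\mathbb R^r$

The two problems considered in [6] escape these obstructions, even without convexity. This is a by-product of Section 3.

**Proposition 6.1.** *Under $(H_0,H_1,H_2)$, almost surely*
$$\mathbb H\big(\hat f_N(\hat E_N),f(E)\big)\to0,\qquad\mathbb H\big(\{\hat g_{0,N}\le\delta_N\},E^w\big)\to0.$$
*Consequently $\inf_{x\in E}\Theta(f(x))$, for any continuous $\Theta:\mathbb R^r\to\mathbb R$, and $\min_{E^w}f^0$ have strongly consistent estimators.*

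*Proof.* Proposition 3.1, Lemma 3.1(c) and the uniform continuity of $f$ give $\mathbb H(f(\hat E_N),f(E))\to0$. Lemma 3.2 allows us to replace $f(\hat E_N)$ by $\hat f_N(\hat E_N)$. The second limit follows from (2) and Remark 3.1(i). The last assertion follows from Remark 3.1(ii). □

Thus the obstructions of Section 5 come from the combination of Pareto optimality with a criterion that distinguishes decisions having the same outcome.

## 7. AN ILLUSTRATIVE EXAMPLE

Take $S=[0,1]$, $\Xi=\mathbb R$, and
$$F^0=-x,\qquad(F^1,F^2,F^3)=(x,\ \xi x,\ -\xi x).$$
This model satisfies $(H_4)$ and $(H_5)$. If $\mathbb E\xi=0$, then $E=\{0\}$ and $v(P)=0$. Otherwise $E=[0,1]$ and $v(P)=-1$.

Let $\xi$ be uniform on $[-1,1]$. Almost surely, every sample mean is nonzero. The SAA Pareto set is then $[0,1]$ and the SAA optimal value is $-1$ for every $N$, while the true value is $0$.

Since $F^0=-F^1$, this is a problem in the outcome space, and it satisfies the hypotheses of [6, Section 5]. Hence Proposition 5.3 and Theorems 5.1 and 5.2 of [6] do not hold as stated. The results of [6] for strictly convex objectives are not affected.

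For our estimator, let $\bar\xi_N$ be the mean of the first $2\lfloor N/2\rfloor$ observations. A direct computation gives
$$\hat E_N=\big\{x\in[0,1]:\ x\,(\alpha_N-|\bar\xi_N|)_+\le\delta_N\big\}.$$
Almost surely, for large $N$, this set is contained in $[0,2\alpha_N]$ if $\mathbb E\xi=0$, and equals $[0,1]$ otherwise.

Finally, no method can recover the conclusion under integrability alone, which is the assumption made in [6]. The following is a version, for convergence in probability, of a result of Dembo and Peres [8] on testing a mean.

**Proposition 7.1.** *In this model, no sequence of statistics converges in probability to $v(P)$ for every $P$ with a finite first moment.*

*Proof.* Suppose that $V_N$ is such a sequence. Let $X$ be the set of laws on $\mathbb Z$ with mean zero. It is complete for the norm $\|P\|=\sum_i(1+|i|)|P(i)|$. The closed sets
$$X_m=\big\{P\in X:\ P^{\otimes\mathbb N}(V_N>-\tfrac12)\ge\tfrac12\text{ for all }N\ge m\big\}$$
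cover $X$. By Baire's theorem, some $X_m$ contains a neighborhood in $X$ of a law $P_0$.

Write $\Delta_i$ for the point mass at $i$. For $0<\beta<1$ and $k\ge1$, put
$$Q=(1-\beta)P_0+\beta\Delta_1,\qquad Q_k=\frac{k}{k+\beta}\,Q+\frac{\beta}{k+\beta}\,\Delta_{-k}.$$
Each $Q_k$ has mean zero, and $\|Q_k-P_0\|\le\beta(2\|P_0\|+6)$. For small $\beta$, all the $Q_k$ therefore belong to $X_m$.

Since $Q_k\to Q$ in total variation, $Q^{\otimes\mathbb N}(V_N>-\frac12)\ge\frac12$ for all $N\ge m$. But $Q$ has mean $\beta\ne0$, so $v(Q)=-1$, a contradiction. □
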